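# Rank-Adaptive Regret through Coupled Kronecker Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Kronecker preconditioners such as KL-Shampoo were recently shown to have regret $\mathcal O(Dmn\,g\sqrt{rT})$ on $m\times n$ matrices, where $D$ is the diameter of the domain and the gradients have spectral norm at most $g$ and rank at most $r$. We show that coupled factors $L_T,R_T$ support a much stronger guarantee once the linear preconditioned step is replaced by a spectral one. Up to a logarithmic factor and lower-order terms, the regret against every comparator $U$ is the *whitened nuclear norm* $\|L_T^{1/2}UR_T^{1/2}\|_*$, and the factors need no inflation by $r$. We prove a matching lower bound for individual gradient sequences, and we remove the factor $mn$ from the earlier rate. We then consider adversarial gradients $G_t$ whose second moment stays within a constant factor of an unknown, drifting Kronecker product. Against comparators of rank $k$ we obtain the leading term $\tilde{\mathcal O}\big(\sqrt{k(m+n)\sum_t\langle G_t,U\rangle^2}\big)$ with $\mathcal O(m^2+n^2)$ memory. Full-matrix methods use $m^2n^2$ memory and pay $mn$ in place of $k(m+n)$. The factor $k(m+n)$ is optimal.

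## 1 Introduction

Kronecker-factored optimizers precondition a matrix gradient $G_t$ with one factor per axis. In Shampoo (Gupta et al., 2018) the factors are accumulated separately. In KL-Shampoo (Lin et al., 2025) each factor accumulates gradients that the other has whitened. The paper *Adaptive Regularization through Coupled Kronecker Factoring* (Anonymous, 2027), which we call CKF, analyzes such coupled factors in online convex optimization. It enforces $L_t\otimes R_t\succeq L_{t-1}\otimes R_{t-1}+g_tg_t^\top$ for the vectorized gradient $g_t$, and its Theorem 3.4 gives

$$\mathcal R_T\le\sqrt2D\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2})=\mathcal O(Dmn\,g\sqrt{rT}).\tag{1}$$

This bound does not show what coupling gains. It is $mn$ times the bound of gradient descent, and its damping keeps the fully coupled factors within a constant of multiples of the identity. Two questions follow: a) what regret can coupled factors certify, and b) can it be smaller than the regret of Shampoo-type and full-matrix methods?

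We answer both by viewing the factors as left and right variances of the gradient sum. Coupled growth shrinks the whitened gradient sum in the directions in which a new gradient perturbs it. A spectral potential can therefore control its largest singular value. Our contributions are:

- A **factorwise Loewner constraint**, free of the gradient rank, under which regret is governed by $\|L_T^{1/2}UR_T^{1/2}\|_*$ for all $U$ in any closed convex domain (Theorem 3.2).
- **Lower bounds for individual gradient sequences**, and a proof that the logarithmic factor of the tuned bound is necessary (Theorem 3.3).
- The **removal of $mn$** from (1), and bounds for full and partial coupling that need no knowledge of $D$, $r$ or $T$ (Corollary 3.4).
- **Regret below the full-matrix bound** for nearly Kronecker second moments (Theorem 3.5). Neither rotation-equivariant full-matrix methods nor guarantees based on Shampoo's two statistics can match it (Proposition 3.7).

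### 1.1 Preliminaries

**Notation.** Let $d=\min(m,n)$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_i$ for singular values. The row-major vectorizations of $G_t$ and $U$ are $g_t$ and $u$. Logarithms are natural unless marked.

**Online convex optimization.** The domain $\mathcal W\subseteq\mathbb R^{m\times n}$ is nonempty, closed and convex. In round $t$ the learner plays $W_t\in\mathcal W$ and receives a subgradient $G_t$ of a convex loss $f_t$ at $W_t$. For $U\in\mathcal W$ put

$$\mathcal R_T(U)=\sum_{t=1}^T\big(f_t(W_t)-f_t(U)\big),\qquad \Delta=\max_{t\le T}\big(f_t(W_t)-f_t(U)\big)_+ .$$

**Standard inequalities.** We use three matrix inequalities (Bhatia, 1997).

- Golden–Thompson: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.
- Weyl: $|\operatorname{tr}X^j|\le\sum_i\sigma_i(X)^j$ for square $X$ and integers $j\ge1$.
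- Lieb–Thirring: $\operatorname{tr}(A^{1/2}BA^{1/2})^j\le\operatorname{tr}(A^jB^j)$ for $A,B\succeq0$ and integers $j\ge1$.

For Euclidean vectors $z_t$ and independent uniform signs $\xi_t$, Latała & Oleszkiewicz (1994) show

$$\mathbb E\Big\|\sum_t\xi_tz_t\Big\|\ge\Big(\tfrac12\sum_t\|z_t\|^2\Big)^{1/2}.\tag{2}$$

## 2 Related Work

**Kronecker preconditioners.** One-sided Shampoo, or ASGO (Xie et al., 2025; An et al., 2025), has regret $\mathcal O(D\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2})$ on a spectral ball of radius $D$. Jiang et al. (2026) identify this as the strongest known guarantee there, and match it without quadratic projections; see also Kovalev (2026). Coupled factors go back to maximum likelihood estimation for the matrix normal distribution (Dutilleul, 1999). Crammer & Chechik (2012) use coupled covariances in online matrix classification, and Mei et al. (2023) use Kronecker domination to bound regret. We take the fully coupled recursion from Lin et al. (2025) and CKF, and the partially coupled one from CKF.

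**Full-matrix methods.** Comparator-adaptive full-matrix algorithms have the leading term $\tilde{\mathcal O}\big(\sqrt{mn\sum_t\langle G_t,U\rangle^2}\big)$ when the gradients span the space (Cutkosky & Orabona, 2018; Mhammedi & Koolen, 2020; Cutkosky, 2020). They store an $mn\times mn$ matrix.

**Spectral regularizers.** Our regularizer is the spectral hypentropy of Ghai et al. (2020), evaluated in whitened coordinates. Left and right variances govern the rectangular matrix Freedman inequality (Tropp, 2011) and the nuclear-norm regret bounds of Foster et al. (2018). Those results use fixed coordinates. The new step here, Lemma 3.1, lets the coordinates on both sides change with the gradients. We also borrow gradient clipping from Cutkosky (2019) and the rotation argument for lower bounds from Ng (2004).

## 3 Adaptive Regularization via Coupled Whitening

### 3.1 A factorwise Loewner constraint

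Fix $\eta>0$, $p\ge1$ and $L_0,R_0\succ0$. After seeing $G_t$, the learner chooses $\alpha_t\in[0,1]$ such that

$$\hat G_t=\alpha_tG_t,\qquad Z_t=L_{t-1}^{-1/2}\hat G_tR_{t-1}^{-1/2},\qquad \|Z_t\|_{\rm op}\le p^{-1/2}.\tag{3}$$

A round is *clipped* if $\alpha_t<1$. The new factors may be any matrices with

$$L_t\succeq L_{t-1}+\hat G_tR_{t-1}^{-1}\hat G_t^\top,\qquad R_t\succeq R_{t-1}+\hat G_t^\top L_{t-1}^{-1}\hat G_t.\tag{4}$$

Equality in (4) gives the *undamped fully coupled* factors. The rank multiplier and the damping in CKF's fully coupled update only enlarge the increments, so they are also allowed. Unlike CKF's condition, (4) does not force domination of full-matrix AdaGrad. For $L_0=R_0=\hat G_1=I_d$ it permits $L_1\otimes R_1=4I$, although $g_1g_1^\top$ has an eigenvalue of at least $d$.

Set $\lambda=\sqrt p/2$ and $K=\frac34p\cosh(4p)$. Define

$$\Psi(M)=\sum_{i=1}^d\big(\cosh(\lambda\sigma_i(M))-1\big),\qquad \Psi_t(S)=\frac\eta K\Psi(L_t^{-1/2}SR_t^{-1/2}).$$

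Conjugation and differentiability of convex unitarily invariant functions reduce to the singular values (Lewis, 1995). Hence the conjugate of $\Psi_t$ is the differentiable function

$$\Omega_t(W)=\frac\eta K\sum_{i=1}^d\phi\Big(\frac{K}{\eta\lambda}\sigma_i(L_t^{1/2}WR_t^{1/2})\Big),\qquad\phi(y)=\int_0^y\operatorname{arsinh}z\,dz.$$

With $S_t=-\sum_{s\le t}\hat G_s$, the learner plays

$$W_t=\arg\max_{W\in\mathcal W}\ \langle S_{t-1},W\rangle-\Omega_{t-1}(W).\tag{5}$$

The maximizer exists and is unique because $\Omega_{t-1}$ is strictly convex and superlinear.

### 3.2 Regret of general coupled factors

Adding a gradient increases $\Psi$ by a second-order term that can be exponentially large in $\|M\|_{\rm op}$. The next lemma shows that re-whitening cancels this term, up to a remainder independent of $M$.

**Lemma 3.1 (Coupled whitening inequality).** *Let $M,Z\in\mathbb R^{m\times n}$ with $\|Z\|_{\rm op}\le p^{-1/2}$, and let $M^+=(I+ZZ^\top)^{-1/2}(M+Z)(I+Z^\top Z)^{-1/2}$. Then*

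$$\Psi(M^+)\le\Psi(M)+\langle\nabla\Psi(M),Z\rangle+K\|Z\|_F^2.$$

Let $J_T$ be the number of clipped rounds, and define

$$\|U\|_{(t)}=\|L_t^{1/2}UR_t^{1/2}\|_*,\qquad N_T=\sum_{t\le T}\|Z_t\|_F^2 .$$

**Theorem 3.2 (Regret bound of coupled factors).** *Under (3) and (4), the predictions (5) satisfy, for all $T$ and all $U\in\mathcal W$,*

$$\mathcal R_T(U)\le\|U\|_{(T)}\Big(10\sqrt p+\frac2{\sqrt p}\log\Big(1+\frac{\|U\|_{(T)}}\eta\Big)\Big)+\eta N_T+\Delta J_T.\tag{6}$$

*For $p=1$ the first term may be replaced by $41\|L_T^{1/2}UR_T^{1/2}\|_F^2/\eta$. Moreover,*

$$N_T\le\log_2\min\Big\{\frac{\det L_T}{\det L_0},\frac{\det R_T}{\det R_0}\Big\},\tag{7}$$

*and among the rounds in which $\alpha_t$ is as large as (3) allows, at most $pN_T$ are clipped.*

The proofs are in Appendices A.1 and A.2. To compare with (1), note that

$$\|U\|_{(T)}\le\|U\|_{\rm op}\sqrt{\operatorname{tr}L_T\operatorname{tr}R_T}\le\|U\|_F\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2}).\tag{8}$$

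For isotropic factors and rank-one $U$, the two ends differ by the factor $mn$.

The bound (6) also inherits the symmetry of the coupled recursion. For invertible $X,Y$, it is unchanged by the substitution $W\mapsto XWY^\top$, $G\mapsto X^{-\top}GY^{-1}$, $L\mapsto X^{-\top}LX^{-1}$, $R\mapsto Y^{-\top}RY^{-1}$.

### 3.3 Optimality for individual gradient sequences

Fix $G_1,\dots,G_T$ whose undamped fully coupled factors satisfy (3) without clipping. Consider the losses $f_t=\xi_t\langle G_t,\cdot\rangle$ with signs $\xi_t$. The factors do not depend on the signs, so neither does $\mathcal B=\{U:\|U\|_{(T)}\le1\}$. Let $\mathcal W\supseteq\mathcal B$. All our lower bounds are stated for deterministic algorithms.

**Theorem 3.3 (Matching bounds).**

*(a) If $N_T\le2^p$, then (5) with $\eta=2^{-p}$ has $\sup_{U\in\mathcal B}\mathcal R_T(U)\le14\sqrt p$ for all signs.*

*(b) Suppose $L_T\not\preceq2L_0$ or $R_T\not\preceq2R_0$. Then every algorithm has $\sup_{U\in\mathcal B}\mathcal R_T(U)\ge1/4$ for some signs, even if it knows $G_1,\dots,G_T$ in advance.*

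*(c) If $p$ is an integer and $d\ge2^p$, there is such a sequence with $N_T\le2^p$ for which the lower bound in (b) improves to $0.3\sqrt p$.*

So once a factor has more than doubled in some direction, the whitened nuclear norm has the correct scale for that sequence, up to $\mathcal O(\sqrt p)$. The proof is in Appendix A.3.

### 3.4 Scaling analysis under bounded gradients

**Corollary 3.4 (Fully and partially coupled factors).** *Assume $\|G_t\|_{\rm op}\le g$ and $\operatorname{rank}G_t\le r$. Take $p=1$ and $\alpha_t=1$. Each of the following choices satisfies (3) and (4).*

*(a) **Undamped fully coupled.** Let $L_0=g\sqrt T I$, $R_0=g\sqrt T I$ and $\eta=13Dg\sqrt{T/r}$. Then every $U\in\mathcal W$ with $\|U\|_F\le D$ has*

$$\mathcal R_T(U)\le26Dg\sqrt{rT}.$$

*(b) **Damped fully coupled.** Let $L_0=gI$ and $R_0=gI$, and add $gI/\sqrt t$ to both fully coupled updates. Then for all $T$ and $U\in\mathcal W$,*

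$$\mathcal R_T(U)\le8g\|U\|_*\sqrt T\Big(5+\log\Big(1+\frac{4g\|U\|_*\sqrt T}\eta\Big)\Big)+\eta r(1+\log T).$$

*(c) **Partially coupled.** Let $L_0=g^2I$, $R_0=I$, $L_t=L_{t-1}+G_tG_t^\top$ and $R_t=R_{t-1}+2G_t^\top L_t^{-1}G_t$. Put $\gamma=\log\det(L_T/g^2)\le m\log(1+T)$. Then (6) holds with $J_T=0$, $N_T\le\gamma/\log2$ and*

$$\|U\|_{(T)}\le(\sqrt d+\sqrt{2\gamma})\Big(g^2\|U\|_F^2+\sum_t\|G_t^\top U\|_F^2\Big)^{1/2}.$$

After translating the domain to contain $0$, part (a) removes $mn$ from (1), and the doubling trick removes the need to know $T$. The resulting rate is the classical minimax rate, which gradient descent also attains. The gain over existing methods lies in the dependence on the data, to which we now turn.

### 3.5 Improving on full-matrix regret

We now bound regret by the second-moment matrix itself. For $\varepsilon>0$ define

$$H_t=\varepsilon I+\sum_{s\le t}g_sg_s^\top,\qquad P_t=n\varepsilon I+\sum_{s\le t}G_sG_s^\top,\qquad Q_t=m\varepsilon I+\sum_{s\le t}G_s^\top G_s .$$

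These matrices have a common trace $V_t$. Also define

$$v_t(x,y)=(x\otimes y)^\top H_t(x\otimes y),\qquad\mathcal A_T(U)=\inf\Big\{\sum_i\sqrt{v_T(x_i,y_i)}:U=\sum_ix_iy_i^\top\Big\}.$$

For $\kappa\ge1$ and an integer $0\le t_0\le T$, call the gradients *$\kappa$-separable from $t_0$* if

$$\kappa^{-1}v_t(x,y)\le\frac{(x^\top P_tx)(y^\top Q_ty)}{V_t}\le\kappa\,v_t(x,y)\qquad\text{for all }x,y\text{ and }t_0\le t\le T.\tag{9}$$

Every sequence satisfies (9) with $t_0=0$ and some finite $\kappa$. The condition does not restrict the condition numbers of $P_t$ and $Q_t$.

**Algorithm with anisotropic damping.** Run (5) with $p=1$ in epochs. An epoch that starts after round $a$, initially $a=0$, proceeds as follows.

1. Put $c=\sqrt{(m+n)/V_a}$. Reset $S_a=0$, $L_a=cP_a$ and $R_a=cQ_a$. The statistics $P_t,Q_t,V_t$ are never reset.
2. Call round $t$ *abrupt* if $P_t\not\preceq2P_{t-1}$ or $Q_t\not\preceq2Q_{t-1}$. Set $\alpha_t=0$ in abrupt rounds. Otherwise take the largest $\alpha_t$ allowed by (3).
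3. Update
$$L_t=L_{t-1}+\hat G_tR_{t-1}^{-1}\hat G_t^\top+cG_tG_t^\top,\qquad R_t=R_{t-1}+\hat G_t^\top L_{t-1}^{-1}\hat G_t+cG_t^\top G_t.$$
4. End the epoch after round $t$ if $V_t>2V_a$ or $t$ is a power of two.

The only parameters are $\eta$ and $\varepsilon$.

**Theorem 3.5 (Second-moment regret bound).** *Suppose (9) holds. For $U\in\mathcal W$ put*

$$\Lambda=2+\log_2\frac{TV_T}{V_0},\qquad\Gamma=3\Lambda\sqrt{m+n}\,\min\big\{\|U\|_{\rm op}\sqrt{V_T},\ \kappa^{3/2}\mathcal A_T(U)\big\}.$$

*Then the algorithm satisfies*

$$\mathcal R_T(U)\le\Lambda\Gamma\big(10+2\log(1+\Gamma/\eta)\big)+2(\eta+\Delta)(m+n)\Lambda^2+2t_0\Delta.$$

*Proof sketch (full proof in Appendix A.5).* Summation by parts expresses the coupled increments through cumulative second moments. By (9), the factors then stay below $2\kappa\Lambda cP_t$ and $2\kappa\Lambda cQ_t$ until the last round of each epoch. We apply Theorem 3.2 in each of the at most $\Lambda$ epochs. □

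Taking $t_0=0$, the first branch of the minimum holds for every gradient sequence. The second branch gives the following.

**Corollary 3.6 (Nearly Kronecker second moments).** *Suppose that for each $t_0\le t\le T$ there exist $A_t,B_t\succ0$ with $A_t\otimes B_t\preceq H_t\preceq\beta A_t\otimes B_t$. Then every $U\in\mathcal W$ of rank at most $k$ has*

$$\mathcal R_T(U)=\tilde{\mathcal O}\Big(\beta^{7/2}\sqrt{k(m+n)\,u^\top H_Tu}+(\eta+\Delta)(m+n)+t_0\Delta\Big).$$

*Here $u^\top H_Tu=\varepsilon\|U\|_F^2+\sum_t\langle G_t,U\rangle^2$, and $\tilde{\mathcal O}$ hides a constant times $\Lambda^2\log(e+\Gamma/\eta)$.*

The algorithm does not know $k$, $\beta$, $t_0$ or the approximants, and the approximants need not be monotone.

The corollary also supplies the link between LogDet approximation and regret that motivates CKF's Theorem 3.2. Suppose some Kronecker product $\tilde H_t\succ0$ has Jeffreys divergence $\operatorname{tr}(\tilde H_tH_t^{-1}+H_t\tilde H_t^{-1})-2mn\le\bar S$ at each $t\ge t_0$. Then every eigenvalue $\mu$ of $\tilde H_t^{-1}H_t$ obeys $\mu+1/\mu\le\bar S+2$, so the corollary applies with $\beta=(\bar S+2)^2$.

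**Proposition 3.7 (Optimality and separations).** *Let $m=n=d\ge2$ and $T=qd^2$ for an integer $q\ge1$. Let $\mathcal W$ be the Frobenius unit ball, and consider linear losses with $\|G_t\|_F\le1$.*

*(a) For every algorithm and $1\le k\le d$, there are a sequence with $(\beta,t_0,\varepsilon)=(2,0,1)$ and a unit-norm $U$ of rank at most $k$ such that $u^\top H_Tu=q+1$ and $\mathcal R_T(U)\ge\frac12\sqrt{kd\,u^\top H_Tu}$.*

*(b) If the algorithm commutes with all orthogonal maps of $\mathbb R^{d^2}$, there are such a sequence and such a $U$ of rank one with $\mathcal R_T(U)\ge\frac12d\sqrt{u^\top H_Tu}$.*

*(c) Suppose an algorithm guarantees $\mathcal R_T(U)\le F(\sum_tG_tG_t^\top,\sum_tG_t^\top G_t,U)$ on all sequences, with $F$ even in $U$. For each $\zeta\in(0,1]$ there are a sequence with $(\beta,t_0,\varepsilon)=(3,d^2,\zeta^2)$ and a rank-one $U\in\mathcal W$ such that $u^\top H_Tu=\zeta^2(q+1)$ and $F\ge\sqrt{d\,u^\top H_Tu/(8\zeta)}$.*

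Take $\eta=1$, with $q=d$ in (b) and $q=\lceil d^3/\zeta^2\rceil$ in (c). In both cases Corollary 3.6 gives $\tilde{\mathcal O}(\sqrt{d\,u^\top H_Tu})$, including its additive terms. Up to logarithms, this improves by $\sqrt d$ on the actual regret of every rotation-equivariant method, such as full-matrix AdaGrad started at $0$. It improves by the unbounded factor $\zeta^{-1/2}$ on every guarantee of the form in (c), including those of Shampoo and one-sided Shampoo.

### 3.6 Computational cost

All variants store $\mathcal O(m^2+n^2)$ numbers. For $\mathcal W=\mathbb R^{m\times n}$, the prediction (5) is

$$W_{t+1}=\frac{\eta\lambda}KL_t^{-1/2}\sinh\big(\lambda L_t^{-1/2}S_tR_t^{-1/2}\big)R_t^{-1/2},$$

where $\sinh$ acts on singular values. A round then costs $\mathcal O(m^3+n^3)$ operations, the same order as Shampoo. On a constrained domain, (5) is a convex program that takes the place of the usual preconditioned projection.

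## 4 Conclusion

Coupled Kronecker factors define a whitened nuclear norm that controls regret against all comparators, with matching lower bounds. For nearly Kronecker second moments, this reduces the full-matrix dimension factor from $mn$ to the optimal $k(m+n)$.

These guarantees concern the spectral update (5), and we make no new claim about CKF's linear update. They are not smaller than the one-sided Shampoo bound on every sequence. We have not optimized the powers of $\beta$ and $\Lambda$, and we report no experiments.

## A Appendix

### A.1 Proof of Lemma 3.1

Let $\mathcal D(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Its eigenvalues are $\pm\sigma_i(M)$ and zeros, so

$$\operatorname{tr}e^{\lambda\mathcal D(M)}=\operatorname{tr}\cosh(\lambda\mathcal D(M))=2\Psi(M)+m+n.$$

Put $E=\mathcal D(Z)$, $Y=\mathcal D(M+Z)$ and $C=(I+E^2)^{-1/2}$. The matrix $E^2$ is block diagonal with blocks $ZZ^\top$ and $Z^\top Z$. Hence $CYC=\mathcal D(M^+)$.

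**Step 1: Cost of adding the gradient.** The function $F(s)=\operatorname{tr}e^{\lambda\mathcal D(M+sZ)}$ is convex. Thus $F'(0)\ge F(0)-F(-1)$ and $F(0)\ge F(1)-F'(1)$, which give

$$F(1)-F(0)-F'(0)\le F(-1)-F(1)+2F'(1)\le\operatorname{tr}\big[e^{\lambda Y}(e^{-2\lambda E}-I+2\lambda E)\big].$$

The second inequality is Golden–Thompson applied to $F(-1)=\operatorname{tr}e^{\lambda Y-2\lambda E}$.

We have $\|2\lambda E\|_{\rm op}\le1$, and $e^z-1-z\le\frac34z^2$ on $[-1,1]$. Odd powers of $Y$ have zero diagonal blocks, so $\operatorname{tr}(E^2\sinh\lambda Y)=0$. Therefore

$$F(1)\le F(0)+F'(0)+\tfrac34p\operatorname{tr}(E^2\cosh\lambda Y).\tag{10}$$

**Step 2: Gain from re-whitening.** For $j\ge1$, the Weyl and Lieb–Thirring inequalities give

$$\operatorname{tr}(CYC)^{2j}=\operatorname{tr}(YC^2)^{2j}\le\operatorname{tr}(C^2Y^2C^2)^j\le\operatorname{tr}(C^{4j}Y^{2j}).$$

For $0\le z\le1/p$, Bernoulli's inequality gives

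$$1-(1+z)^{-2j}\ge\frac{2jz}{1+2jz}\ge\Big(p-\frac{p^2}{p+2j}\Big)z.$$

We apply this to the eigenvalues of $E^2$ and use $Y^{2j}\succeq0$:

$$\operatorname{tr}(CYC)^{2j}\le\operatorname{tr}Y^{2j}-\Big(p-\frac{p^2}{p+2j}\Big)\operatorname{tr}(E^2Y^{2j}).\tag{11}$$

For $j=0$, (11) is an equality.

**Step 3: Combine.** Multiply (11) by $\lambda^{2j}/(2j)!$, sum over $j\ge0$, and use (10). This yields

$$\operatorname{tr}\cosh(\lambda CYC)\le F(0)+F'(0)+\operatorname{tr}\big(E^2h(\lambda Y)\big),\qquad h(z)=\sum_{j\ge0}\Big(\frac{p^2}{p+2j}-\frac p4\Big)\frac{z^{2j}}{(2j)!}.$$

For $|z|\le4p$ we have $h(z)\le\frac34p\cosh z\le K$. For $|z|\ge4p$, the inequality $p+2j\ge1+2j$ gives

$$h(z)\le p^2\frac{\sinh z}z-\frac p4\cosh z\le0.$$

Thus $\operatorname{tr}(E^2h(\lambda Y))\le K\operatorname{tr}E^2=2K\|Z\|_F^2$. Finally $F'(0)=2\langle\nabla\Psi(M),Z\rangle$. Subtracting $m+n$ and dividing by two proves the lemma. □

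### A.2 Proof of Theorem 3.2

**Step 1: One-step inequality.** Fix any $\Theta\in\mathbb R^{m\times n}$, and put $M=L_{t-1}^{-1/2}\Theta R_{t-1}^{-1/2}$ and $Z=-Z_t$. Define

$$C_L=L_t^{-1/2}L_{t-1}^{1/2}(I+ZZ^\top)^{1/2},\qquad C_R=R_t^{-1/2}R_{t-1}^{1/2}(I+Z^\top Z)^{1/2}.$$

Condition (4) says that $C_LC_L^\top\preceq I$ and $C_RC_R^\top\preceq I$. Also $L_t^{-1/2}(\Theta-\hat G_t)R_t^{-1/2}=C_LM^+C_R^\top$. Contractions do not increase singular values, so Lemma 3.1 gives

$$\Psi_t(\Theta-\hat G_t)\le\Psi_{t-1}(\Theta)-\langle\nabla\Psi_{t-1}(\Theta),\hat G_t\rangle+\eta\|Z_t\|_F^2.\tag{12}$$

**Step 2: Telescoping.** Let $\Upsilon_t=\max_{W\in\mathcal W}\{\langle S_t,W\rangle-\Omega_t(W)\}$, and take $\Theta=\nabla\Omega_{t-1}(W_t)$. By conjugacy,

$$\nabla\Psi_{t-1}(\Theta)=W_t,\qquad\Psi_{t-1}(\Theta)=\langle\Theta,W_t\rangle-\Omega_{t-1}(W_t).$$

Optimality in (5) gives $\langle S_{t-1}-\Theta,W-W_t\rangle\le0$ for all $W\in\mathcal W$. For such $W$, the Fenchel–Young inequality and (12) yield

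$$\begin{aligned}\langle S_t,W\rangle-\Omega_t(W)&\le\langle S_{t-1}-\Theta,W_t\rangle+\Psi_t(\Theta-\hat G_t)\\&\le\Upsilon_{t-1}-\langle\hat G_t,W_t\rangle+\eta\|Z_t\|_F^2.\end{aligned}$$

Maximize over $W$ and sum over $t$. Since $\Upsilon_0\le0$ and $\Upsilon_T\ge\langle S_T,U\rangle-\Omega_T(U)$,

$$\sum_t\langle\hat G_t,W_t-U\rangle\le\Omega_T(U)+\eta N_T.$$

Convexity gives $f_t(W_t)-f_t(U)\le\langle\hat G_t,W_t-U\rangle+(1-\alpha_t)\Delta$. Hence $\mathcal R_T(U)\le\Omega_T(U)+\eta N_T+\Delta J_T$.

**Step 3: The regularizer.** We have $\phi(y)\le y\log(1+2y)$ for $y\ge0$, and $2K/\lambda=3\sqrt p\cosh(4p)\le e^{5p}$. Each singular value of $L_T^{1/2}UR_T^{1/2}$ is at most $\|U\|_{(T)}$. Therefore

$$\Omega_T(U)\le\frac{\|U\|_{(T)}}\lambda\Big(5p+\log\Big(1+\frac{\|U\|_{(T)}}\eta\Big)\Big),$$

which proves (6). For $p=1$, the quadratic alternative follows from $\phi(y)\le y^2/2$ and $K/(2\lambda^2)=\frac32\cosh4<41$.

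**Step 4: Counting.** By (4) and $\log_2(1+z)\ge z$ on $[0,1]$,

$$\log_2\frac{\det L_t}{\det L_{t-1}}\ge\log_2\det(I+Z_tZ_t^\top)\ge\|Z_t\|_F^2.$$

The same holds for $R_t$, which proves (7). A clipped round with maximal $\alpha_t$ has $\|Z_t\|_F^2\ge\|Z_t\|_{\rm op}^2=1/p$. There are thus at most $pN_T$ such rounds. □

### A.3 Proof of Theorem 3.3

**(a)** Substitute into (6), using $J_T=0$, $\eta N_T\le1$ and $\log(1+2^p)\le p\log3$.

For the lower bounds, draw the signs independently and uniformly. The play $W_t$ is independent of $\xi_t$, so the learner's expected loss is zero. For every compact set $\mathcal U=-\mathcal U$ of comparators,

$$\mathbb E\sup_{U\in\mathcal U}\mathcal R_T(U)=\mathbb E\sup_{U\in\mathcal U}\Big\langle\sum_t\xi_tG_t,U\Big\rangle.\tag{13}$$

For $\mathcal U=\mathcal B$ the right side is $\mathbb E\|M\|_{\rm op}$, where $M=\sum_t\xi_tL_T^{-1/2}G_tR_T^{-1/2}$.

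**(b)** Let $s<T$ be the last index at which $L_T\preceq2L_s$ or $R_T\preceq2R_s$ fails. By symmetry, assume that the first fails. Choose $x$ with $x^\top L_Tx=1$ and $x^\top L_sx<1/2$.

Maximality of $s$ and $\|Z_{s+1}\|_{\rm op}\le1$ give $R_T\preceq2R_{s+1}\preceq4R_s$. Hence $R_{t-1}^{-1}\preceq4R_T^{-1}$ for $t>s$, and

$$\tfrac12<x^\top(L_T-L_s)x=\sum_{t>s}x^\top G_tR_{t-1}^{-1}G_t^\top x\le4\sum_t\|R_T^{-1/2}G_t^\top x\|^2.$$

The vector $L_T^{1/2}x$ has unit length. By (2), $\mathbb E\|M\|_{\rm op}\ge\mathbb E\|M^\top L_T^{1/2}x\|\ge1/4$.

**(c)** Take $L_0=\sqrt pI$ and $R_0=\sqrt pI$. For each $i\le2^p$, present $e_ie_i^\top$ for $p$ rounds. Each round has $\|Z_t\|_F^2\le1/p$, so (3) holds and $N_T\le2^p$.

The factors remain diagonal. Their common $i$th entry undergoes $p$ steps $z\mapsto z+1/z$, each of which raises $z^2$ by at most $3$. It therefore ends at most $2\sqrt p$.

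With probability $1-(1-2^{-p})^{2^p}\ge1-1/e$, some block has only positive signs. In that event $\|M\|_{\rm op}\ge\sqrt p/2$. Hence $\mathbb E\|M\|_{\rm op}\ge0.3\sqrt p$. □

### A.4 Proof of Corollary 3.4

**(a)** Both factors stay above $g\sqrt TI$. Thus $\|Z_t\|_{\rm op}^2\le1/T$ and $N_T\le r$. Every increment is at most $gI/\sqrt T$, so both final factors are at most $2g\sqrt TI$. The quadratic form of Theorem 3.2 gives

$$\mathcal R_T(U)\le164g^2TD^2/\eta+\eta r\le26Dg\sqrt{rT}.$$

**(b)** The damping keeps $L_{t-1}$ and $R_{t-1}$ above $g(1+\sum_{s<t}s^{-1/2})I\succeq g\sqrt tI$. Hence $\|Z_t\|_{\rm op}^2\le1/t$ and $N_T\le r(1+\log T)$. Each increment is at most $2gI/\sqrt t$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$. Both final factors are therefore at most $4g\sqrt TI$. Substitute $\|U\|_{(T)}\le4g\sqrt T\|U\|_*$ into (6).

**(c)** Since $L_{t-1}\succeq g^2I$ and $R_{t-1}\succeq I$, condition (3) and the first half of (4) hold. The second half follows from $L_t\preceq2L_{t-1}$. The bound on $N_T$ is (7).

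Applying $1-1/z\le\log z$ to eigenvalues gives, for $A,A'\succ0$,

$$\operatorname{tr}\big(A^{-1}(A-A')\big)\le\log\det A-\log\det A'.\tag{14}$$

Hence $\|R_T^{1/2}-I\|_F^2\le\operatorname{tr}(R_T-I)\le2\gamma$. It follows that

$$\|U\|_{(T)}\le\|L_T^{1/2}U\|_*+\|L_T^{1/2}U\|_F\|R_T^{1/2}-I\|_F\le(\sqrt d+\sqrt{2\gamma})\|L_T^{1/2}U\|_F.$$

Expanding $\|L_T^{1/2}U\|_F^2=\operatorname{tr}(U^\top L_TU)$ completes the proof. □

### A.5 Proofs of Theorem 3.5 and Corollary 3.6

Put $\ell=\log_2(V_T/V_0)\le\Lambda-2$.

**Step 1: Epochs and abrupt rounds.** At most $\ell$ epochs end because $V_t$ doubles, and at most $1+\log_2T$ end at powers of two. Counting a last epoch cut off at $T$, there are at most $\Lambda$ epochs.

Since $P_0=(V_0/m)I$ and $Q_0=(V_0/n)I$, the AM–GM inequality gives

$$\log_2\frac{\det P_T}{\det P_0}\le m\ell,\qquad\log_2\frac{\det Q_T}{\det Q_0}\le n\ell.$$

Each abrupt round at least doubles one of these determinants. There are thus at most $(m+n)\Lambda$ abrupt rounds. By (14), we also have

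$$\sum_{t=1}^T\operatorname{tr}(I-Q_t^{-1}Q_{t-1})\le n\ell.\tag{15}$$

**Step 2: Unconditional bounds in an epoch.** Consider an epoch with rounds $a+1,\dots,b$, and put $\tau=b-1$. We charge round $b$ separately, so assume $\tau>a$. Then $V_a\le V_\tau\le2V_a$.

Within the epoch $R_t\succeq cQ_t$. A non-abrupt round therefore has $R_{t-1}^{-1}\preceq(2/c)Q_t^{-1}$, while an abrupt round has $\hat G_t=0$. Since $1/c=cV_a/(m+n)$,

$$L_\tau\preceq cP_\tau+\frac{2cV_a}{m+n}\Pi,\qquad\Pi=\sum_{t=a+1}^\tau G_tQ_t^{-1}G_t^\top.\tag{16}$$

By (15), $\operatorname{tr}\Pi\le n\ell$, and so $\operatorname{tr}L_\tau\le2\Lambda cV_a$. By symmetry the same bound holds for $\operatorname{tr}R_\tau$. Now (8) gives

$$\|U\|_{(\tau)}\le2\Lambda\sqrt{(m+n)V_T}\,\|U\|_{\rm op}.\tag{17}$$

Let $N=\sum_{t=a+1}^\tau\|Z_t\|_F^2$. Since $L_a\succeq(cV_0/m)I$, inequality (7) and AM–GM give $N\le m\log_2(2\Lambda V_a/V_0)\le2m\Lambda$. Likewise $N\le2n\Lambda$. Hence $N\le(m+n)\Lambda$.

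**Step 3: Using separability.** Suppose also that $a\ge t_0$. Define the linear maps

$$\Phi_t(Y)=\varepsilon\operatorname{tr}(Y)I+\sum_{s\le t}G_sYG_s^\top.$$

They preserve positive semidefiniteness and satisfy $x^\top\Phi_t(yy^\top)x=v_t(x,y)$. Decomposing $Y\succeq0$ into rank-one terms, (9) gives, for $a\le t\le\tau$,

$$\Phi_t(Y)\preceq\frac{\kappa\operatorname{tr}(Q_tY)}{V_t}P_t\preceq\frac{\kappa\operatorname{tr}(Q_tY)}{V_a}P_\tau.\tag{18}$$

Since $\Pi=\sum_{t=a+1}^\tau(\Phi_t-\Phi_{t-1})(Q_t^{-1})$, summation by parts yields

$$\Pi=\Phi_\tau(Q_\tau^{-1})+\sum_{t=a+1}^{\tau-1}\Phi_t(Q_t^{-1}-Q_{t+1}^{-1})-\Phi_a(Q_{a+1}^{-1}).$$

All arguments on the right are positive semidefinite. Dropping the last term and applying (18) and (15), we get $\Pi\preceq\kappa n(1+\ell)P_\tau/V_a$. Then (16) gives

$$L_\tau\preceq\big(1+2\kappa(1+\ell)\big)cP_\tau\preceq2\kappa\Lambda cP_\tau.$$

Symmetrically, $R_\tau\preceq2\kappa\Lambda cQ_\tau$. By (9) and $c^2V_\tau\le2(m+n)$,

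$$\|xy^\top\|_{(\tau)}=\sqrt{(x^\top L_\tau x)(y^\top R_\tau y)}\le2\kappa\Lambda c\sqrt{\kappa V_\tau v_\tau(x,y)}\le3\kappa^{3/2}\Lambda\sqrt{(m+n)v_T(x,y)}.$$

The triangle inequality and (17) now show that $\|U\|_{(\tau)}\le\Gamma$.

**Step 4: Summing over epochs.** Let $t_1$ be the least element of $\{0,1,2,4,\dots\}$ with $t_1\ge t_0$. Then $t_1\le2t_0$, so the rounds up to $t_1$ contribute at most $2t_0\Delta$.

Every later epoch has $a\ge t_0$. Apply Theorem 3.2 to its rounds $a+1,\dots,\tau$, and charge $\Delta$ for round $b$. At most $N$ of its non-abrupt rounds up to $\tau$ are clipped. Adding the abrupt rounds of all epochs gives

$$\mathcal R_T(U)\le2t_0\Delta+\Lambda\Big[\Gamma\big(10+2\log(1+\Gamma/\eta)\big)+(\eta+\Delta)(m+n)\Lambda+\Delta\Big]+(m+n)\Lambda\Delta.$$

Since $\Lambda\ge2$ and $m+n\ge2$, Theorem 3.5 follows. □

**Proof of Corollary 3.6.** We have $x^\top P_tx=\sum_jv_t(x,e_j)$, $y^\top Q_ty=\sum_iv_t(e_i,y)$ and $V_t=\sum_{i,j}v_t(e_i,e_j)$. For nonzero $x,y$, each of the ratios

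$$\frac{v_t(x,y)}{(x^\top A_tx)(y^\top B_ty)},\qquad\frac{x^\top P_tx}{(x^\top A_tx)\operatorname{tr}B_t},\qquad\frac{y^\top Q_ty}{(y^\top B_ty)\operatorname{tr}A_t},\qquad\frac{V_t}{\operatorname{tr}A_t\operatorname{tr}B_t}$$

therefore lies in $[1,\beta]$. So (9) holds with $\kappa=\beta^2$.

Take a singular value decomposition $A_T^{1/2}UB_T^{1/2}=\sum_{i\le k}s_ia_ib_i^\top$. Put $x_i=s_iA_T^{-1/2}a_i$ and $y_i=B_T^{-1/2}b_i$. Then $U=\sum_ix_iy_i^\top$ and $v_T(x_i,y_i)\le\beta s_i^2$. Also $\sum_is_i^2=u^\top(A_T\otimes B_T)u\le u^\top H_Tu$. By Cauchy–Schwarz, $\mathcal A_T(U)\le\sqrt{\beta k\,u^\top H_Tu}$. Substitute this into Theorem 3.5. □

### A.6 Proof of Proposition 3.7

**(a)** Cycle $q$ times through the matrices $e_ie_j^\top$, with random signs. With $\nu=\lfloor t/d^2\rfloor$ we have $(\nu+1)I\preceq H_t\preceq(\nu+2)I$, and $H_T=(q+1)I$. Let $\mathcal U$ consist of the unit-norm matrices supported on the first $k$ rows. By (13) and (2), some signs and some $U\in\mathcal U$ give

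$$\mathcal R_T(U)\ge\sqrt{kdq/2}\ge\tfrac12\sqrt{kd(q+1)}.$$

**(b)** Take the sequence and comparator from (a) with $k=d$. Apply to both an orthogonal map of $\mathbb R^{d^2}$ that sends $U$ to $e_1e_1^\top$. By equivariance the regret is unchanged. The bounds on $H_t$ are also unchanged.

**(c)** Let $A=\operatorname{diag}(\zeta,1,\dots,1)$ and $U=e_1e_1^\top$. Cycle $q$ times through the matrices $\sqrt{A_{ii}A_{jj}}\,e_ie_j^\top$, with any signs. Since $\zeta^2I\preceq A\otimes A$,

$$\nu A\otimes A\preceq H_t\preceq(\nu+2)A\otimes A.$$

So $\beta=3$ is valid for $t\ge d^2$. Moreover $u^\top H_Tu=\zeta^2(q+1)$, and $\sum_tG_tG_t^\top=\sum_tG_t^\top G_t=q\operatorname{tr}(A)A$.

Now consider a second sequence that presents, for each $i$, exactly $qd$ randomly signed copies of $\sqrt{A_{ii}\operatorname{tr}(A)/d}\,e_ie_i^\top$. It has the same length and the same two statistics, and hence the same value of $F$ at $\pm U$. Applying (13) and (2) to it with $\mathcal U=\{\pm U\}$ gives

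$$F\ge\sqrt{q\zeta\operatorname{tr}(A)/2}\ge\sqrt{\zeta d(q+1)/8}=\sqrt{d\,u^\top H_Tu/(8\zeta)}.\qquad\square$$
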